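# Which Encoding Schemes Can Be Smoothed by a Noise Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing certifies a classifier by averaging it over noisy inputs. Saxena et al. showed that for parallel Hamiltonian encodings, this average is produced by a data-independent noise channel acting on the encoded state. We ask which other encodings have this property. For pure-state encodings of one real feature, in every finite dimension, we give the complete list of those that have it at all noise levels. Besides parallel encodings there are exactly two families: two-layer qubit circuits beyond a sharp angle threshold, and a three-parameter family of sequential circuits at every depth $m\ge2$. For every other twice differentiable pure-state encoding, no channel improves on the order of the error made by doing nothing. For several features, we classify wide encodings, show that anisotropic smoothing singles out the parallel ones, and exclude product features at every noise level.

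## I. Introduction

Quantum Machine Learning (QML) models for classical data encode an input into a quantum state, process the state and measure it. Like classical models, they can be misled by small changes of the input. Randomized smoothing [2] gives provable protection by replacing the prediction with its average over Gaussian perturbations.

Saxena et al. [1] observed that quantum noise can do this averaging. For a parallel encoding, one channel that does not depend on the data turns each encoded state into its smoothed version. Smoothing can then be carried out by a device that receives the state and never sees the input. For sequential encodings with $L$ layers, they insert noise after every layer, and their certified radius carries a factor $1/\sqrt L$. For nonlinear features, they let the noise depend on the data.

We ask whether these concessions are necessary: *which encodings can be smoothed by a single data-independent channel applied after the encoding?* The natural guess is that only parallel encodings qualify, since the construction in [1] rests on their translation symmetry. This guess is false, and for scalar data we determine all exceptions.

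Our contributions are the following:

- We characterize the encodings that can be smoothed at some noise level. For pure states, we prove a dichotomy between exact smoothing at every level $\sigma$ and an error of order at least $\sigma^2$ (Theorems 1 and 2).
- We classify the pure encodings of one feature that can be smoothed at every level, and we construct their channels (Theorems 3 and 5).
- For any number of features, we give the classification for wide encodings under isotropic noise, and for all pure encodings under anisotropic noise (Theorems 4 and 6).

## II. Background

**Notations and Definitions:**

- A *channel* is a completely positive (CP) trace-preserving map.
- A *CP generator* is a map $\Lambda(X)=GX+XG^\dagger+\sum_kJ_kXJ_k^\dagger$. Then $e^{t\Lambda}$ is CP for $t\geq0$. Scalars added to the *jump operators* $J_k$ can be absorbed into $G$. If $\operatorname{tr}\Lambda(X)=0$ for all $X$, then $\Lambda$ is a *Lindblad generator* [3]. The adjoint with respect to the trace is $\Lambda^*$.
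- A *trigonometric polynomial* is a finite sum $\sum_\omega e^{i\omega\cdot x}v_\omega$ with real frequencies $\omega$ and nonzero *Fourier coefficients* $v_\omega$. A *monomial* has one term.
- An *encoding* is a continuous map $\rho$ from $\mathbb R^D$ to density matrices on $\mathbb C^n$. It is *scalar* if $D=1$ and *pure* if every $\rho(x)$ has rank one.
- We take $\mathbb C^n$ to be the span of the supports of the $\rho(x)$. This loses nothing, since output outside the span can be replaced by a fixed state inside it.
- A *lift* of $\rho$ is a vector-valued trigonometric polynomial $\psi$ with $\rho=\psi\psi^\dagger$.
- Scalar encodings are *equivalent* if they differ by a fixed unitary and an invertible affine change of $x$.

**Encoding Schemes:** Let $U(x)=\exp(-i\sum_jx_jH_j)$ with commuting Hermitian $H_j$. Following [1], [4], the encoding $U(x)\rho_0U(x)^\dagger$ is *parallel*. Thus a pure encoding is parallel exactly when it has a lift with pairwise orthogonal Fourier coefficients. A *sequential*, or re-uploading [5], encoding alternates such layers with fixed unitaries. We write $RZ(x)=e^{-ixZ/2}$, and similarly $RX$ and $RY$.

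**Randomized Smoothing:** For a standard Gaussian vector $\delta$, put
$$P_\sigma f(x)=\mathbb E f(x+\sigma\delta),\qquad \tilde\rho_\sigma=P_\sigma\rho .$$
If a measurement of $\tilde\rho_\sigma(x)$ returns a class with probability $y>1/2$, that class keeps the majority within Euclidean distance $\sigma\Phi^{-1}(y)$ of $x$ [2]. Here $\Phi$ is the Gaussian distribution function.

**Definition 1 (Smoothable Encoding).** An encoding is *$\sigma$-smoothable* if some channel $\mathcal E$ satisfies $\mathcal E(\rho(x))=\tilde\rho_\sigma(x)$ for all $x$. It is *fully smoothable* if this holds for every $\sigma>0$. Its *smoothing error* is
$$\operatorname{err}(\sigma)=\inf_{\mathcal E}\ \sup_x\ \|\mathcal E(\rho(x))-\tilde\rho_\sigma(x)\|_1 .$$

Theorem 1 of [1] shows that parallel encodings are fully smoothable. The channel averages conjugation by $U(\sigma\delta)$.

## III. Related Works

Robustness guarantees for quantum classifiers have been derived from depolarizing noise [6], rotation noise [7] and hypothesis testing [8]. These works bound the change in a classifier's output. The closest work to ours is [1], which gives the sufficient condition above. We know of no earlier converse or classification.

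Definition 1 is a state transformation problem. Alberti and Uhlmann [9] solved that problem for pairs of qubit states. Chefles, Jozsa and Winter [10] gave a criterion for finitely many pure source states, which quantifies over decompositions of the targets. In our problem the sources form a continuum and are themselves the unknown.

Our generator equation (1) is a condition of the kind that defines the physically realizable ensembles of Wiseman and Vaccaro [11], with Brownian motion as the classical process. They fix the master equation and test an ensemble against it, whereas we range over both. Sarlette and Rouchon [12] use Lie brackets to decide when a monitored qubit stays on a deterministic curve. They require this for every initial state and set aside tuned rates, so their result does not cover our setting.

Several tools are borrowed. The quadratic form in the proof of Theorem 2 is used by Lin and Li [13] to obtain linear error bounds in gate certification. The matrices in (3) are the $\mathfrak{sl}_2$ operators familiar from quasi-exactly solvable problems [14]. The convergence argument in Lemma 3 goes back to Lindblad [3] and Frigerio [15]. Corollary 2 uses the standard factorization of lossless filters [16].

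## IV. Methods

All proofs are given in the appendix.

### A. From Smoothing Channels to Generators

At a single, freely chosen noise level, the only obstruction is linear. The first result also covers mixed states.

**Theorem 1 (Smoothing at Some Level).** *Let $V$ be the span of the matrix entries of an encoding $\rho$, viewed as functions of $x$. The following are equivalent:*

*(a) $\rho$ is $\sigma$-smoothable for some $\sigma>0$.*

*(b) $\rho$ is smooth and the Laplacian satisfies $\Delta V\subseteq V$.*

*(c) $\rho$ is $\sigma$-smoothable for all sufficiently large $\sigma$.*

*In this case all derivatives of $\rho$ are bounded.*

**Corollary 1 (Nonlinear Features).** *The encoding $RZ(x_1x_2)|+\rangle$ is not $\sigma$-smoothable for any $\sigma>0$. A scalar encoding that is $\sigma$-smoothable for some $\sigma>0$ is a trigonometric polynomial.*

The data dependence used in [1] for product features is therefore unavoidable. For weak noise, complete positivity becomes a second obstruction.

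**Theorem 2 (Smoothing at Small Levels: A Dichotomy).** *Let $\rho$ be a pure encoding of class $C^2$. The following are equivalent:*

*(a) $\rho$ is fully smoothable.*

*(b) $\liminf_{\sigma\to0}\operatorname{err}(\sigma)/\sigma^2=0$.*

*(c) Some Lindblad generator $\mathcal L$ satisfies*
$$\mathcal L(\rho(x))=\Delta\rho(x)\quad\text{for all }x. \tag{1}$$

For a sequential encoding, the identity channel has error $O(\sigma^2)$. So either smoothing is exact at every level, or the best channel gains only a constant factor over the identity as $\sigma\to0$.

### B. Smoothing Single-Qubit Encodings

**Definition 2 (Hippopede Encoding).** For $0<\alpha<\pi$, the *hippopede encoding* is
$$RZ(x)\,RX(\alpha)\,RZ(-x)\,|+\rangle .$$
With $\tau=\cos^2(\alpha/2)$, its Bloch vector is
$$\big(\tau+(1-\tau)\cos2x,\ \ (1-\tau)\sin2x,\ \ -\sin\alpha\,\sin x\big). \tag{2}$$

This figure-eight curve, made of two opposite rotations about inclined axes, is the hippopede of Eudoxus. It is not a circle, so the encoding is not parallel.

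**Theorem 3 (Qubit Encodings: Sharp Threshold).** *A pure scalar encoding with $n=2$ is $\sigma$-smoothable for some $\sigma>0$ if and only if it is parallel or equivalent to a hippopede encoding. With $s=e^{-\sigma^2/2}$, the hippopede encoding is $\sigma$-smoothable if and only if*
$$\frac{s+s^2+s^3}{1+s+s^2+s^3}\le\sqrt{1-\tau^2}.$$
*In particular, it is fully smoothable if and only if $\tau\le\sqrt7/4$.*

### C. Smoothing Encodings on Larger Registers

On $\mathbb C^{m+1}$, define $\varphi(x)=\sum_{k=0}^me^{ikx}|k\rangle$ and
$$N=\sum_{k=0}^m k|k\rangle\langle k|,\qquad E_+=\sum_{k=1}^m k|k\rangle\langle k-1|,\qquad E_-=\sum_{k=0}^{m-1}(m-k)|k\rangle\langle k+1|. \tag{3}$$
Writing $\bar N=mI-N$, we have
$$E_+\varphi=e^{-ix}N\varphi,\qquad E_-\varphi=e^{ix}\bar N\varphi. \tag{4}$$
These relations let us add to the usual dephasing generator several terms that vanish on every $\varphi\varphi^\dagger$:
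$$\begin{aligned}\Lambda_{p,q,\kappa}(X)={}&-[N,[N,X]]+p\,(E_+XE_+^\dagger-NXN)+q\,(E_-XE_-^\dagger-\bar NX\bar N)\\&+\kappa\,(E_+X\bar N-NXE_-^\dagger)+\bar\kappa\,(\bar NXE_+^\dagger-E_-XN).\end{aligned} \tag{5}$$
The added terms destroy trace preservation. We restore it by changing the inner product, which produces a new encoding.

**Definition 3 (Ladder Encoding).** Let $m\ge2$, and let $p,q,\kappa>0$ satisfy
$$\kappa^2\left(\frac1p+\frac1q\right)\le2-p-q. \tag{6}$$
Let $M$ solve $\Lambda_{p,q,\kappa}^*(M)=0$ with $\operatorname{tr}M=1$. The *ladder encoding* of degree $m$ is $\psi(x)=M^{1/2}\varphi(x)$.

By Lemma 3, $M$ is unique, positive definite and not diagonal, and $\|\psi(x)\|=1$. Since $M$ is the Gram matrix of the Fourier coefficients, the encoding is not parallel. It is nevertheless fully smoothable, by the channels
$$\mathcal E_\sigma(X)=M^{1/2}\,e^{\sigma^2\Lambda_{p,q,\kappa}/2}\big(M^{-1/2}XM^{-1/2}\big)\,M^{1/2}. \tag{7}$$

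Call an encoding *wide* if it has a lift with linearly independent Fourier coefficients and frequency set $\Omega_1\times\dots\times\Omega_D$, where each $|\Omega_j|\ge2$.

This is the generic case when every feature is used, each encoding gate is a rotation by one feature, and there are as many qubits as encoding gates. Indeed, the Gram determinant is analytic in the fixed unitaries. It is nonzero when each gate acts on its own qubit in an equal superposition.

**Theorem 4 (Wide Encodings).** *A wide encoding is fully smoothable if and only if, up to a fixed unitary,*
$$\rho(x)=\rho_0\big((x_j)_{j\notin S}\big)\otimes\bigotimes_{j\in S}\rho_j(x_j),$$
*where $S\subseteq\{1,\dots,D\}$, $\rho_0$ is parallel, and each $\rho_j$ is equivalent to a ladder encoding.*

Our **main** result removes the assumption of width for scalar data. It makes no assumption on how the states are prepared.

**Theorem 5 (Scalar Encodings: Complete Classification).** *A pure scalar encoding is fully smoothable if and only if it is*

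*(a) parallel, or*

*(b) equivalent to a hippopede encoding with $\cos^2(\alpha/2)\le\sqrt7/4$, or*

*(c) equivalent to a ladder encoding.*

**Corollary 2 (Sequential Circuits).** *Let $2^d\ge m+1$. Consider the $d$-qubit encodings*
$$W_m\,RZ(x)\,W_{m-1}\cdots W_1\,RZ(x)\,W_0|0\rangle,$$
*where $RZ$ acts on the first qubit.*

*(a) Every ladder encoding of degree $m$ has this form, and it cannot be prepared with fewer gates $RZ(x)$.*

*(b) Let the $W_l$ be independent Haar-random unitaries. For $m=2$, the encoding is fully smoothable with positive probability. For $m\ge3$, almost surely $\operatorname{err}(\sigma)=\Theta(\sigma^2)$ as $\sigma\to0$.*

The natural guess becomes true once the encoding depends on two directions and the noise may be anisotropic.

**Theorem 6 (Anisotropic Smoothing).** *A pure encoding of $\mathbb R^D$ has a smoothing channel for every centered Gaussian distribution if and only if it is parallel, or has the form $\rho_1(u\cdot x)$ with $\rho_1$ as in Theorem 5.*

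### D. Additional Remarks

*a) Certificates:* Appending (7) to a ladder encoding gives the radius $\sigma\Phi^{-1}(y)$ at any depth. The layerwise formula of [1] is $\sigma\Phi^{-1}(y)/\sqrt m$, although the two schemes generally produce different values of $y$. A party that knows $x$ can always sample the noise classically. Our negative results concern a party that holds only the state.

*b) Bounded data:* If $\rho$ is real analytic, so are both sides of the identity in Definition 1. Requiring that identity only on a box therefore gives the same classification.

*c) Other noise distributions:* The implication from (b) to (c) in Theorem 2 uses only a second-order Taylor expansion. The lower bound of order $\sigma^2$ therefore holds for any centered $\delta$ with identity covariance.

## V. Examples

The following examples are exact computations.

### A. One Qubit

For $\alpha=\pi/2$, the curve (2) is Viviani's curve and $\tau=1/2$, so the encoding is fully smoothable. For $\alpha=\pi/3$ we have $\tau=3/4$, and a channel exists only from $\sigma\approx0.667$ upward. The transition occurs at $\alpha\approx71.2^\circ$.

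### B. Two Layers

Consider a non-parallel encoding with frequencies $0,1,2$ and independent coefficients. After a shift of $x$, normalization forces its Gram matrix to be
$$M=\begin{pmatrix}a&g&0\\g&b&-g\\0&-g&c\end{pmatrix},\qquad a+b+c=1,\quad g>0 .$$
By the proof of Theorem 4, it is fully smoothable exactly when $\Lambda^*_{p,q,\kappa}(M)=0$ for some admissible parameters. This equation reads
$$(1+2p+2q)g=\kappa b,\qquad 4qa-pb=4pc-qb=4\kappa g .$$
Put $u=16ac-b^2$, $v=4-2b$ and $w=(4a+b)(4c+b)$. A solution must have
$$p=t(4a+b),\qquad q=t(4c+b),\qquad \kappa=\frac{tu}{4g},\qquad \frac1t=\frac{bu}{4g^2}-2v .$$
Positivity of the parameters and (6) together become
$$80\,g^2vw\le u\,(8bw-uv). \tag{8}$$
For $a=c=5/22$ and $b=12/22$, this says $g\le1/11$. In particular, the region (8) has nonempty interior.

The endpoint $g=1/11$ corresponds to $p=q=\kappa=1/2$. There, $J_\pm=(E_\pm-N)/\sqrt2$ and $G=E_+-\operatorname{diag}(1,1,3)$. Trace preservation can be checked directly:
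$$\sum_\pm J_\pm^\dagger MJ_\pm=\frac1{22}\begin{pmatrix}6&-8&2\\-8&32&-18\\2&-18&30\end{pmatrix}=-(MG+G^\dagger M).$$

### C. Two Features on One Qubit

For $RZ(x_2)RY(x_1)|0\rangle$, isotropic smoothing multiplies the Bloch coordinates by $(s^2,s^2,s)$. This is a Pauli channel, because $2s^2\le1+s$. The encoding is neither parallel nor a function of one linear form. Hence Theorem 4 needs its assumption of width, and Theorem 6 fails if only isotropic noise is required.

## VI. Conclusion

Smoothing by a data-independent channel is possible beyond parallel encodings, but it is very restrictive. For pure encodings of one feature, the hippopede and ladder families are the only further examples that work at all noise levels. Generic circuits as in Corollary 2 with three or more uploads need access to the data or to the interior of the circuit for exact weak smoothing.

Two cases remain unclassified: fully smoothable mixed-state encodings, and isotropic smoothing of several features when the encoding is not wide. Theorem 1 applies to both, and Theorem 2 applies to pure encodings in the second.

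## Appendix

We use two elementary facts.

**(F1)** If a product of two scalar trigonometric polynomials is a nonzero constant, both are monomials. To see this, compare the extreme frequencies in lexicographic order.

**(F2)** If every state vector of a pure encoding is an eigenvector of $B$, then $B$ is scalar. The eigenvalue $\operatorname{tr}B\rho(x)$ is continuous and takes finitely many values, so it is constant, and the vectors span $\mathbb C^n$.

**Lemma 1.** *A pure encoding that is a trigonometric polynomial has a lift, unique up to a monomial factor. If the encoding is scalar and nonconstant, the coefficients of the lowest and highest frequencies of the lift are orthogonal.*

*Proof.* The frequencies of $\rho$ generate a free abelian group of finite rank. Trigonometric polynomials with frequencies in this group form a Laurent polynomial ring, which has unique factorization.

Since $\rho$ has rank one, we can write $\rho=uy^T$ over this ring, where the entries of $u$ have no common factor. The trace gives $y^Tu=1$, so
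$$u=\rho u=\rho^\dagger u=(u^\dagger u)\,\bar y .$$
Thus $u^\dagger u$ is a unit. By (F1) it is a real monomial, hence constant, and normalizing $u$ gives a lift.

Two lifts differ by the factor $\psi_2^\dagger\psi_1$, which has modulus one and is a monomial by (F1). For the last claim, take the highest frequency in $\|\psi\|^2=1$. ∎

**Lemma 2.** *Let $\psi$ be smooth, and let a CP generator satisfy $\Lambda(\psi\psi^\dagger)=\Delta(\psi\psi^\dagger)$. At a point where $\psi,\partial_1\psi,\dots,\partial_D\psi$ are linearly independent with span $\mathcal T$, there are numbers $a_k^j,b_k$ such that*
$$J_k\psi=\sum_ja_k^j\,\partial_j\psi+b_k\psi,\qquad\sum_ka_k^j\,\overline{a_k^l}=2\delta_{jl},\qquad G\psi-\Delta\psi\in\mathcal T. \tag{9}$$

*Proof.* Let $Q$ project onto $\psi^\perp$. Compressing the identity by $Q$ gives
$$\sum_k(QJ_k\psi)(QJ_k\psi)^\dagger=2\sum_j(Q\partial_j\psi)(Q\partial_j\psi)^\dagger .$$
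Comparing ranges gives the first claim, and comparing coefficients gives the second. For the third, apply both sides of the original identity to $\psi$ and reduce modulo $\mathcal T$. ∎

Expanding (5) with $(A_1,A_2,A_3)=(E_+,N,E_-)$ gives
$$\Lambda_{p,q,\kappa}(X)=\sum_{a,b}C_{ab}A_aXA_b^\dagger+GX+XG^\dagger,\qquad C=\begin{pmatrix}p&-\kappa&0\\-\bar\kappa&2-p-q&-\kappa\\0&-\bar\kappa&q\end{pmatrix}, \tag{10}$$
where $G=-N^2+qmN-\tfrac12qm^2I+\kappa mE_+$.

We now allow $m\ge1$ and $\kappa\in\mathbb C$, and call the parameters *admissible* if $C\succeq0$. Then (10) is a CP generator whose jump operators span $\{\sum_ac_aA_a:c\in\operatorname{ran}C\}$. For $p,q>0$, admissibility is (6) with $|\kappa|$ in place of $\kappa$. If $pq=0$, it forces $\kappa=0$. Conjugation by $e^{i\theta N}$ shifts $x$ and multiplies $\kappa$ by $e^{i\theta}$.

**Lemma 3.** *Let $\Lambda=\Lambda_{p,q,\kappa}$ have admissible parameters.*

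*(a) $\Lambda(\varphi\varphi^\dagger)=(\varphi\varphi^\dagger)''$ and $\Lambda(I)=0$.*

*(b) If $p,q>0$, there is a density matrix $M\succ0$ with $e^{t\Lambda^*}(Y)\to\operatorname{tr}(Y)M$ for all $Y$. It satisfies $\varphi^\dagger M\varphi=1$. It is diagonal if and only if $\kappa=0$ or $m=1$.*

*(c) If exactly one of $p,q$ is zero, then $\Lambda^*(M)=0$ has no positive definite solution.*

*Proof.* (a) By (4), only the double commutator in (5) contributes. Averaging $\varphi\varphi^\dagger$ over a period gives $I$, so $\Lambda(I)=0$.

(b) The span of the jump operators contains $B_+=pE_+-\bar\kappa N$ and $B_-=qE_--\kappa N$. From $[N,E_\pm]=\pm E_\pm$ and $[E_+,E_-]=2N-mI$ we get
$$[B_+,B_-]-\kappa B_+-\bar\kappa B_-=2(pq+|\kappa|^2)N-pqm\,I .$$
So the unital algebra generated by the $J_k$ contains $N$ and $E_\pm$. It is therefore the full matrix algebra.

By (a), the maps $e^{t\Lambda^*}$ are channels, so they have a stationary state $M$. If $Mu=0$, then
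$$0=\operatorname{tr}M\Lambda(uu^\dagger)=\sum_k\|M^{1/2}J_ku\|^2 .$$
Thus $\ker M$ is invariant under all $J_k$, and $M\succ0$.

Since $\Lambda(I)=0$, direct expansion gives
$$\Lambda(X^\dagger X)-\Lambda(X)^\dagger X-X^\dagger\Lambda(X)=\sum_k[X,J_k^\dagger]^\dagger[X,J_k^\dagger].$$
Suppose $\Lambda(X)=i\theta X$ with $\theta$ real. Pairing with $M$ makes the left side zero, so $X$ commutes with all $J_k^\dagger$ and is scalar. The semigroup is bounded, so $e^{t\Lambda}(X)\to\operatorname{tr}(MX)I$. This proves the convergence, and hence uniqueness of $M$.

The function $\varphi^\dagger M\varphi$ is periodic, has mean one, and has zero second derivative by (a). So it equals one, which for $m=1$ makes $M$ diagonal. If $\kappa=0$, uniqueness makes $M$ commute with every $e^{i\theta N}$, so it is again diagonal. Conversely, a diagonal $M$ satisfies
$$0=\operatorname{tr}M\Lambda(|0\rangle\langle1|)=\kappa(m-1)M_{11}.$$

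(c) If $q=0$, then $\Lambda(|m\rangle\langle m|)=-pm^2|m\rangle\langle m|$, so $M_{mm}=0$. If $p=0$, the same argument with $|0\rangle$ gives $M_{00}=0$. ∎

### Theorem 1: Proof

*(a) implies (b).* We have $P_\sigma V\subseteq V$. The Fourier multiplier $g(\xi)=e^{-\sigma^2|\xi|^2/2}$ has no zeros, so $P_\sigma$ is injective. As $V$ is finite-dimensional, $P_\sigma V=V$. Hence every $f\in V$ is smooth with bounded derivatives.

Let $\mu$ be the minimal polynomial of $P_\sigma$ on $V$, so that $\mu(g)\hat f=0$ as distributions. By Hermite interpolation, there is a polynomial $r$ for which
$$\frac{r(s)-2\sigma^{-2}\log s}{\mu(s)}$$
is smooth on $(0,\infty)$. Then $r(g)\hat f=-|\xi|^2\hat f$, that is, $\Delta f=r(P_\sigma)f\in V$.

*(b) implies (c).* By uniqueness of bounded solutions of the heat equation, $P_\sigma=e^{\sigma^2\Delta/2}$ on $V$. In particular $P_\sigma V\subseteq V$.

For real $f\in V$, the intervals $[\inf P_\sigma f,\sup P_\sigma f]$ are nested. Their lengths tend to zero, because $\|\nabla P_\sigma f\|_\infty\le\|f\|_\infty/\sigma$ and all norms on $V$ modulo constants are equivalent. Hence $\tilde\rho_\sigma$ converges uniformly to a constant state $\bar\rho$ as $\sigma\to\infty$.

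We claim that $\bar\rho\succ0$. Suppose $u^\dagger\bar\rho u=0$. Then $f=u^\dagger\rho u\ge0$ lies in the subspace of $V$ on which $P_\sigma\to0$. The Laplacian is invertible on this subspace, so $\nu(\Delta)f=0$ for a polynomial $\nu$ with $\nu(0)\ne0$. Thus $\hat f$ vanishes near the origin.

Take a nonzero Schwartz function $k\ge0$ whose Fourier transform is supported in that neighborhood. Then $f*k=0$, so $f=0$ and $u=0$.

Define $R_\sigma(\rho(x))=\tilde\rho_\sigma(x)-\bar\rho$. This extends linearly to the span of the $\rho(x)$, because the entries of the right side lie in $V$. Set $R_\sigma=0$ on the orthogonal complement. The map
$$X\mapsto\operatorname{tr}(X)\,\bar\rho+R_\sigma(X)$$
preserves trace and Hermiticity, and it smooths $\rho$. Its Choi matrix tends to $I\otimes\bar\rho\succ0$, so it is a channel for large $\sigma$.

Finally, (c) trivially implies (a). ∎

### Corollary 1: Proof

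The matrix entry $e^{-ix_1x_2}/2$ has an unbounded gradient. For scalar data, Theorem 1(b) makes each entry a bounded solution of a linear differential equation with constant coefficients. Such a function is a trigonometric polynomial. ∎

### Theorem 2: Proof

If (c) holds, then $e^{t\mathcal L}\rho(x)$ is a bounded solution of the heat equation. So $e^{\sigma^2\mathcal L/2}$ smooths $\rho$, which gives (a). Clearly (a) implies (b).

Assume (b), and put $t=\sigma^2/2$. By Taylor's formula, along a sequence $t\to0$ there are channels with
$$\mathcal E_t(\rho(x))=\rho(x)+t\Delta\rho(x)+o(t)\quad\text{for each }x. \tag{11}$$
By (F2) and finite dimensionality, we can choose finitely many states $\rho_l=\rho(x_l)$ such that, with $Q_l=I-\rho_l$,
$$\|B\|_*^2=\sum_l\|Q_lB\rho_l\|_2^2$$
defines a norm on traceless matrices.

Take $n^2$ Kraus operators for $\mathcal E_t$ and mix them unitarily so that $K_0=cI+B_0$ and $K_k=B_k$ for $k\ge1$, with $c\ge0$ and all $B_k$ traceless. By (11),
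$$\sum_{k\ge0}\|B_k\|_*^2=\sum_l\operatorname{tr}Q_l\mathcal E_t(\rho_l)=O(t).$$
So $B_k=O(\sqrt t)$. Taking the trace of $\sum_kK_k^\dagger K_k=I$ gives $c=1-O(t)$. Moreover,
$$Q_l\mathcal E_t(\rho_l)\rho_l=c\,Q_lB_0\rho_l+O(t).$$
The left side is $O(t)$ by (11), so $B_0=O(t)$.

Along a subsequence, $(K_0-I)/t\to G$ and $K_k/\sqrt t\to J_k$ for $k\ge1$. Then $(\mathcal E_t-\mathrm{id})/t$ converges to a Lindblad generator, which satisfies (1) by (11). ∎

### Theorem 3: Proof

Suppose $\rho$ is $\sigma$-smoothable. Its Bloch vector $r$ is a trigonometric polynomial, and Theorem 1(b) gives $r''=Ar+b$ for a real matrix $A$ and a vector $b$. The cosine and sine coefficients at frequency $\omega>0$ lie in the eigenspace of $A$ for $-\omega^2$. Their spans for distinct $\omega$ therefore form a direct sum in $\mathbb R^3$.

At the highest frequency $\omega$, the identity $|r|^2=1$ makes the two coefficients orthogonal and of equal length $c>0$. So there is at most one other positive frequency, and its coefficients span a line. If there is none, $r$ runs uniformly around a circle and $\rho$ is parallel.

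Otherwise, up to equivalence,
$$r=r_0+c(\cos\omega x,\sin\omega x,0)+v\sin x,\qquad\omega>1,\quad v\ne0 .$$
The frequency $\omega+1$ in $|r|^2=1$ gives $v=(0,0,v_3)$. The term $-\frac12v_3^2\cos2x$ can then cancel only if $\omega=2$. The remaining conditions are
$$r_0=(\tau,0,0),\qquad v_3^2=4\tau c,\qquad(\tau+c)^2=1 .$$
Thus $\tau>0$ and $c=1-\tau$. After shifting $x$ by $\pi$ if necessary, we obtain (2).

The states (2) span all $2\times2$ matrices, so the smoothing map is unique:
$$(r_1,r_2,r_3)\mapsto(\lambda r_1+\beta,\ \lambda r_2,\ sr_3),\qquad\lambda=s^4,\quad\beta=\tau(1-\lambda).$$
In the eigenbasis of the Pauli matrix $X$, its Choi matrix is, up to phases, the direct sum of
$$\frac12\begin{pmatrix}1+\lambda+\beta&s+\lambda\\s+\lambda&1+\lambda-\beta\end{pmatrix}\quad\text{and}\quad\frac12\begin{pmatrix}1-\lambda-\beta&s-\lambda\\s-\lambda&1-\lambda+\beta\end{pmatrix}.$$
The diagonal entries are positive, and the first determinant exceeds the second by $\lambda(1-s)$. So the map is CP exactly when
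$$s-s^4\le(1-s^4)\sqrt{1-\tau^2}.$$
Dividing by $1-s^4$ gives the stated inequality. Its left side increases from $0$ to $3/4$ as $s$ runs over $(0,1)$, which gives the remaining claims. ∎

### Theorem 4: Proof

Sufficiency follows by taking tensor products of channels. The maps (7) are smoothing channels by Lemma 3.

For necessity, write the lift as $\psi=T\phi$, where $T$ is invertible and
$$\phi(x)=\sum_{\omega\in\Omega}e^{i\omega\cdot x}|\omega\rangle,\qquad\Omega=\Omega_1\times\dots\times\Omega_D .$$
Put $M=T^\dagger T$, so that $\psi=M^{1/2}\phi$ up to a unitary. With $\mathcal L$ from Theorem 2, the CP generator
$$\Lambda(X)=T^{-1}\mathcal L(TXT^\dagger)(T^\dagger)^{-1}$$
satisfies $\Lambda(\phi\phi^\dagger)=\Delta(\phi\phi^\dagger)$ and $\Lambda^*(M)=0$. Lemma 2 applies to $\phi$ at every point.

*Step 1: the jump operators.* Let $J$ be a jump operator, and set $J_{\omega,\omega+\nu}=0$ when $\omega+\nu\notin\Omega$. By (9), the sum $\sum_\nu J_{\omega,\omega+\nu}e^{i\nu\cdot x}$ is an affine function of $\omega\in\Omega$ for every $x$. By independence of the exponentials, each function $\omega\mapsto J_{\omega,\omega+\nu}$ is affine.

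Suppose this function is nonzero and $\nu_j\neq0$. There is an $\omega^*\in\Omega_j$ with $\omega^*+\nu_j\notin\Omega_j$. The function vanishes on the slice $\omega_j=\omega^*$, so it is a multiple of $\omega_j-\omega^*$.

Consequently both $j$ and $\omega^*$ are unique. Uniqueness of $\omega^*$ means that $\Omega_j$ is an arithmetic progression of step $|\nu_j|$. The corresponding part of $J$ is a multiple of $E_+$ or $E_-$ on the $j$-th tensor factor.

After absorbing scalars into $G$, we therefore have
$$\Lambda(X)=\sum_{a,b}C_{ab}A_aXA_b^\dagger+GX+XG^\dagger,\qquad C\succeq0 .$$
On factor $j$, the $A_a$ are $E_+,N,E_-$ if $\Omega_j$ is an arithmetic progression. Otherwise there is only $H_j=\operatorname{diag}(\omega_j)$.

*Step 2: the generator.* For a progression of step $h$, (4) shows that the coefficients of $\partial_j\phi$ in $E_+\phi$, $N\phi$ and $E_-\phi$ are
$$(ih)^{-1}\big(e^{-ihx_j},\ 1,\ -e^{ihx_j}\big).$$
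For $H_j\phi$ the coefficient is $-i$. On each factor these are linearly independent functions of $x_j$ alone. So the second identity in (9), for $j\ne l$, forces the blocks of $C$ between different factors to vanish.

For $j=l$ and a progression, that identity says that the block has trace $2h^2$, that $C_{13}=0$, and that $C_{12}=C_{23}$. The block is thus $h^2$ times a matrix (10), and we set $\Lambda_j=h^2\Lambda_{p_j,q_j,\kappa_j}$. In the other case the block is the number $2$, and we set $\Lambda_j=-[H_j,[H_j,\cdot\,]]$.

The difference $\Lambda-\sum_j\Lambda_j$ has the form $X\mapsto BX+XB^\dagger$ and annihilates every $\phi\phi^\dagger$. Hence $B\phi\in\mathbb C\phi$. By (F2), $B$ is scalar, and its real part must vanish. So $\Lambda=\sum_j\Lambda_j$.

*Step 3: the Gram matrix.* Each $\Lambda_l(I)$ vanishes. Taking partial traces of $\Lambda^*(M)=0$ therefore shows that $\Lambda_j^*$ annihilates the $j$-th marginal of $M$, which is positive definite.

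By Lemma 3(c), each $\Lambda_j$ is either a double commutator or has $p_j,q_j>0$. In the first case, $e^{t\Lambda_j^*}$ converges to the projection onto diagonal matrices. In the second, it converges to $Y\mapsto\operatorname{tr}(Y)M_j$ by Lemma 3(b).

Letting $t\to\infty$ in $M=\bigotimes_je^{t\Lambda_j^*}(M)$ shows that $M$ is the tensor product of a diagonal matrix and these $M_j$. The diagonal factors together give a parallel encoding. Each non-diagonal factor has $m\ge2$ and $\kappa_j\ne0$, and a shift of $x_j$ makes $\kappa_j>0$. It is therefore equivalent to a ladder encoding. ∎

### Theorem 5: Proof

Sufficiency has been shown. For necessity, the case $n=1$ is trivial and $n=2$ is Theorem 3, so let $n\ge3$. By Corollary 1 and Lemma 1, there is a lift $\psi$. By Theorem 4, it suffices to prove that its Fourier coefficients are linearly independent. We do this by continuing $\psi$ to complex arguments.

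*Step 1: behavior at infinity.* Let $\mathcal K$ be the field of quotients of scalar trigonometric polynomials, viewed as meromorphic functions of $z$. We call $\operatorname{Im}z\to\pm\infty$ the two *ends*. At each end, a nonzero $g\in\mathcal K$ satisfies
$$g\sim ce^{i\nu z},\qquad g'/g\to i\nu, \tag{12}$$
for some $c\ne0$ and real $\nu$ depending on the end. In particular, $g'$ never has a finite nonzero limit.

At the two ends, the line $\mathbb C\psi(z)$ tends to the lines of the two extreme Fourier coefficients. By Lemma 1, *these two limits are different*.

*Step 2: tangent matrices.* Call a matrix $A$ *tangent* if $A\psi=a\psi'+b\psi$ with $a,b\in\mathcal K$, and call $a$ its *symbol*. By (F2), the symbol is zero exactly when $A$ is scalar. Differentiating the defining identity shows that the commutator of two tangent matrices is tangent, with symbol $a_1'a_2-a_1a_2'$.

Apply Lemma 2 to the generator from Theorem 2. By Cramer's rule and analytic continuation, the $J_k$ are tangent. Their symbols satisfy $\sum_k|a_k|^2=2$ on the real line. Outside a discrete subset of $\mathbb C$, we also have
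$$G\psi-\psi''\in\operatorname{span}(\psi,\psi'). \tag{13}$$

Let $A$ be tangent and not scalar. Left eigenvectors with eigenvalues $\mu_1,\mu_2$ give nonzero coordinates $f_1,f_2$ of $\psi$ with $af_r'+bf_r=\mu_rf_r$. Hence
$$\mu_1-\mu_2=a\,g'/g,\qquad g=f_1/f_2 . \tag{14}$$
On a simply connected domain where $a$, $1/a$ and $b$ are holomorphic, solving the differential equation gives
$$\psi=h\,e^{wA}u,\qquad w'=1/a, \tag{15}$$
with a nonvanishing function $h$ and a constant vector $u$. The values of $\psi$ on any open set span $\mathbb C^n$. Therefore $u,Au,\dots,A^{n-1}u$ is a basis.

*Step 3: some symbol has finite nonzero limits at both ends.*

Suppose first that there is a nonzero nilpotent tangent matrix $A$. By (15), the coordinates of $\psi$ in the basis $A^ku/k!$ are $hw^k$ for $0\le k<n$. So $h$ and $w$ extend to elements of $\mathcal K$. By Step 1, $w$ has different limits in the Riemann sphere at the two ends.

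Choose a Möbius image $\tilde w=(c_1w+c_2)/(c_3w+c_4)$ whose limits are $0$ and $\infty$. Put $\tilde h=h(c_3w+c_4)^{n-1}$. In another basis, the coordinates of $\psi$ are $\tilde h\tilde w^k$. In that basis, $\operatorname{diag}(0,\dots,n-1)$ is tangent with symbol $\tilde w/\tilde w'$. By (12), this symbol has finite nonzero limits.

Suppose next that there is no nonzero nilpotent tangent matrix. We claim that the Lie algebra $\mathfrak g$ of traceless tangent matrices has dimension one. It is nonzero because $\sum_k|a_k|^2=2$.

If $\dim\mathfrak g\ge2$, take a nonzero $A_1\in\mathfrak g$, and let $A_2$ represent an eigenvector of $[A_1,\cdot\,]$ on $\mathfrak g/\mathbb CA_1$. They span a two-dimensional, hence solvable, subalgebra. By Lie's theorem, $[A_1,A_2]$ is nilpotent and so vanishes. Then $a_1/a_2$ is constant, which makes $A_1$ and $A_2$ proportional. This is a contradiction.

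So $\mathfrak g=\mathbb CA$, and every $a_k$ is a constant multiple of the symbol $a$ of $A$. It follows that $a(z)\overline{a(\bar z)}$ is a positive constant. If $a$ failed to have a finite nonzero limit at some end, it would therefore tend to zero at one of the ends. By (12) and (14), all eigenvalues of $A$ would coincide. Then $A$ would be nilpotent, contrary to assumption.

*Step 4: such a symbol is constant.* Take $A$ from Step 3, scaled so that $a\to1$ at the upper end. By (14), differences of eigenvalues of $A$ are imaginary. A nontrivial Jordan block would give coordinates with
$$af_1'+bf_1=\mu f_1,\qquad af_2'+bf_2=\mu f_2+f_1 .$$
Then $(f_2/f_1)'=1/a\to1$, contradicting Step 1.

After subtracting a scalar, we thus have $A=iH$, where $H$ is diagonalizable with real eigenvalues. Since $u$ in (15) is cyclic, the eigenvalues are distinct and $u$ has a nonzero component in each eigenspace. By (14), the limit $c$ of $a$ at the lower end is real.

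Use (15) near a vertical line $z=x_0+iy$ that avoids the countably many exceptional points. Then $w/y\to i$ as $y\to+\infty$, and $w/y\to i/c$ as $y\to-\infty$. If $c<0$, then $\operatorname{Im}w\to+\infty$ at both ends. The line $\mathbb Ce^{iwH}u$ would have the same limit at both, contradicting Step 1. Hence $\operatorname{Im}w$ tends to $+\infty$ at one end and to $-\infty$ at the other.

Since $n\ge3$, there is a linear functional $\ell$ with $\ell(u)=\ell(Au)=0$ and $\ell(A^2u)=1$. By (15), the functional $\ell\circ e^{-wA}$ annihilates $\psi$ and $\psi'$, and sends $\psi''$ to $h(w')^2$. Applying it to (13) gives
$$a^{-2}=(w')^2=\ell\big(e^{-iwH}Ge^{iwH}u\big).$$
The right side is a trigonometric polynomial in $w$. It stays bounded along a path on which $\operatorname{Im}w$ tends to $+\infty$ and to $-\infty$. It therefore has neither negative nor positive frequencies. So $a\equiv1$.

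Now $\psi=h\,e^{izH}u'$, where $u'$ has a nonzero component in each eigenspace of $H$. A coordinate in the eigenbasis shows that $h$ is a trigonometric polynomial. By $\|\psi\|^2=1$ and (F1), it is a monomial. The Fourier coefficients of $\psi$ are thus eigenvectors of $H$ for distinct eigenvalues, and are linearly independent. ∎

### Corollary 2: Proof

(a) Let $\psi=\sum_{k=0}^me^{ikx}v_k$ have unit norm, where zero coefficients are now allowed. Since $v_0\perp v_m$, some orthogonal projector $P$ of rank $2^{d-1}$ fixes $v_m$ and annihilates $v_0$. Then $e^{-ixP}\psi$ has frequencies in $\{0,\dots,m-1\}$.

Up to a phase, $e^{ixP}$ is unitarily conjugate to $RZ(x)$ on one qubit, so induction gives the circuit. Conversely, each gate increases the width of the frequency set by at most one.

(b) The Gram matrix of the coefficients lies in the affine space of Hermitian $M$ with $\varphi^\dagger M\varphi\equiv1$. This space has real dimension $(m+1)^2-(2m+1)=m^2$.

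The Gram matrix depends analytically on $(W_0,\dots,W_m)$. By the proof of (a), it attains every positive definite point of this space. Sard's theorem and analyticity make the map a submersion almost everywhere, so preimages of null sets are null. In particular, $M\succ0$ almost surely.

By the proof of Theorem 4, a fully smoothable encoding with $M\succ0$ has $M$ diagonal, or equal to the stationary state of some $\Lambda_{p,q,\kappa}^*$ with $p,q>0$ and $\kappa\in\mathbb C$. These are semialgebraic sets of dimensions $m$ and at most $4$. Both are null for $m\ge3$, and Theorem 2 then gives the order of the error.

For $m=2$, the region (8), together with its shifts in $x$, contains a nonempty open set of positive definite matrices. Its preimage has positive measure. ∎

### Theorem 6: Proof

Sufficiency is immediate. For necessity, compactness of the set of channels extends the assumption to degenerate Gaussians.

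Apply the minimal polynomial argument of Theorem 1 to noise in coordinate $j$ alone. It shows that $\xi_j$ takes only finitely many values on the support of $\hat\rho$. This holds for every $j$, so the support is finite. Since $\rho$ is bounded, it is a trigonometric polynomial, and it has a lift $\psi=\sum_{\omega\in\Omega}e^{i\omega\cdot x}v_\omega$.

The restriction of $\rho$ to any line is fully smoothable. If $\Omega$ lies on an affine line with direction $u$, then $\rho$ depends only on $u\cdot x$, and Theorem 5 applies.

Otherwise, take non-collinear $\omega_0,\omega_1,\omega_2\in\Omega$. For almost every $u$, the numbers $\omega\cdot u$ are distinct and the ratio
$$\frac{(\omega_1-\omega_0)\cdot u}{(\omega_2-\omega_0)\cdot u}$$
is irrational. The restriction of $\psi$ to $\mathbb Ru$ then has Fourier coefficients $v_\omega$, and its frequencies lie in no arithmetic progression.

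The frequencies of hippopede and ladder encodings do form arithmetic progressions. So the restriction is parallel by Theorem 5. By uniqueness of the lift, the $v_\omega$ are pairwise orthogonal, and $\rho$ is parallel. ∎
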